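# On the number of concavity cuts needed to match the surrogate dual for convex maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the maximization of a convex function over a polytope in $\mathbb{R}^n_+$, the surrogate dual is known to be stronger than a concavity cut only when some $\gamma$-extensions are infinite. In this note we determine how much stronger it can be. If a surrogate constraint proves the upper bound $\gamma$, and $q$ of the $\gamma$-extensions along the axes are infinite, then $\binom{n}{q}$ concavity cuts prove the same bound. For every $n$ and $q$ there are instances where no smaller number is enough, whatever simplicial cones the cuts are derived from. For cones lying in the nonnegative orthant, we also show that exponentially many cuts may still be needed when the cuts are strengthened by negative edge extensions.

KEYWORDS: convex maximization, concavity cut, surrogate dual, negative edge extension, lower bound.

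## 1 Introduction

When a bound for a nonconvex problem dominates another one, the weaker bound may still catch up through branching or cutting. The work needed to do so measures the difference between the two. Let us consider the problem

$$\begin{aligned} \max \quad & f(\mathbf{x}) \\ & \mathbf{A}\mathbf{x} \leq \mathbf{b} \\ & \mathbf{x} \geq \mathbf{0} \end{aligned} \tag{1}$$

where $f:\mathbb{R}^n\to\mathbb{R}$ is convex, $\mathbf{b}\geq\mathbf{0}$, and the feasible region $P$ is a polytope. Given $\gamma>f(\mathbf{0})$, we wish to prove that the optimal value does not exceed $\gamma$.

One tool for this task is Tuy's concavity cut [13], which is built from the $\gamma$-extensions, i.e., the points where the axes leave the set $\{f\leq\gamma\}$. Another one is the surrogate dual [3], where we look for multipliers $\mathbf{u}\geq\mathbf{0}$ such that

$$S(\mathbf{u})=\sup\{f(\mathbf{x})\ :\ \mathbf{u}^T\mathbf{A}\mathbf{x}\leq\mathbf{u}^T\mathbf{b},\ \mathbf{x}\geq\mathbf{0}\} \tag{2}$$

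is at most $\gamma$.

Locatelli and Schoen [8] proved that the surrogate test succeeds whenever the concavity cut does, and that the two are equivalent if all $\gamma$-extensions are finite. They also reduced the surrogate test to a linear program, once certain recession directions are known, and gave an example with two variables where one surrogate constraint succeeds and one concavity cut fails. In that example two concavity cuts are enough. Thus, it remains open whether the surrogate dual can ever save more than a few cuts.

In this paper we answer this question. Let $q$ be the number of infinite $\gamma$-extensions along the axes.

1. If $S(\mathbf{u})\leq\gamma$, the orthant can be partitioned into at most $\binom{n}{q}$ cones, each of which is fathomed by its concavity cut (Theorem 1). The case $q=0$ corresponds to the equivalence in [8].
2. The number $\binom{n}{q}$ is sharp. With a single cone less, the best bound given by a conical partition can be arbitrarily bad while the surrogate bound is exact (Theorem 2). The number remains sharp for cuts derived from arbitrary simplicial cones with arbitrary vertices (Theorem 3).
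3. The classical remedy for infinite extensions, Glover's negative edge extension [6], does not remove the exponential growth. For cones lying in the orthant, neither does any other strengthening which keeps the cut through the finite extensions and removes from the cone only points with $f\leq\gamma$ (Theorem 4).

Cuts which exploit recession directions have been further studied in [2, 5, 12]. In particular, Towle and Luedtke [12] give a compact formulation for an exponential family of such inequalities, for a cone whose vertex lies outside the convex set. Lower bounds for branch-and-bound and cutting plane proofs are available in integer programming (see, e.g., [1, 4]). We are not aware of any earlier estimate of the number of concavity cuts, plain or strengthened, needed to replace a surrogate constraint.

The geometric fact behind the number $\binom{n}{q}$ is known. It is the size of a minimal triangulation of the product of two simplices of dimensions $q$ and $n-q$, and we borrow the volume argument used in that context (see Seacrest and Su [11, Section 4]).

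In Section 2 we will introduce cuts and certificates. In Section 3 we will convert a surrogate constraint into concavity cuts. Finally, in Section 4 we will prove the lower bounds.

## 2 $\gamma$-extensions, cuts and certificates

The level set $L_\gamma=\{\mathbf{x}\in\mathbb{R}^n : f(\mathbf{x})\leq\gamma\}$ is closed and convex. Hence, if it contains a half-line with direction $\mathbf{d}$, then $\mathbf{d}$ is a recession direction: $\mathbf{x}+\lambda\mathbf{d}\in L_\gamma$ for all $\mathbf{x}\in L_\gamma$ and $\lambda\geq 0$ [9, Theorem 8.3].

By a *cone* in $\mathbb{R}^n$ we will always mean a simplicial one,

$$C=\{\mathbf{x}_0+\mathbf{Q}\mathbf{y}\ :\ \mathbf{y}\in\mathbb{R}^n_+\},$$

where $f(\mathbf{x}_0)<\gamma$ and $\mathbf{Q}$ is invertible. The columns $\mathbf{w}_1,\ldots,\mathbf{w}_n$ of $\mathbf{Q}$ are the generators of $C$. The $\gamma$-extensions of $C$ are given by the step lengths

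$$s_j=\sup\{\lambda\geq 0\ :\ f(\mathbf{x}_0+\lambda\mathbf{w}_j)\leq\gamma\}\in(0,+\infty].$$

A *cut* over $C$ is an inequality $\boldsymbol{\pi}^T\mathbf{y}\geq 1$, and its *region* is

$$R=\{\mathbf{x}_0+\mathbf{Q}\mathbf{y}\ :\ \mathbf{y}\geq\mathbf{0},\ \boldsymbol{\pi}^T\mathbf{y}\leq 1\}.$$

The cut is *valid* if $R\subseteq L_\gamma$. A valid cut *fathoms* $C$ if $P\cap C\subseteq R$, which is the test performed in conical algorithms (see [7]).

The $\gamma$-*concavity cut* has $\pi_j=1/s_j$, with $1/\infty=0$. Its region is the convex hull of $\mathbf{x}_0$ and of the finite extensions, plus all nonnegative combinations of the generators with $s_j=\infty$. Therefore, it is valid.

A $\gamma$-*certificate* is a finite family of valid cuts, possibly over different cones, whose regions cover $P$. Any algorithm which proves the bound $\gamma$ by discarding only parts of such regions produces a $\gamma$-certificate. Thus, a lower bound on the size of certificates holds for all rules for branching and for selecting vertices, and it also holds when cuts are kept for later iterations.

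We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, and denote by $\mathbf{e}$ the vector of all ones. For $I\subseteq\{1,\ldots,d\}$ and $\mathbf{w}\in\mathbb{R}^d_+$, let

$$\|\mathbf{w}\|_I=\max\Big\{\sum_{i\in I}w_i,\ \sum_{i\notin I}w_i\Big\}.$$

The following lemma is a form of Schinzel's determinant inequality [10]. We include the short proof.

**Lemma 1** *Let $\mathbf{w}_1,\ldots,\mathbf{w}_d\in\mathbb{R}^d_+$ be nonzero and let $\Lambda\geq 0$. Then the set*

$$\Big\{\sum_j y_j\mathbf{w}_j\ :\ \mathbf{y}\geq\mathbf{0},\ \sum_j y_j\|\mathbf{w}_j\|_I\leq\Lambda\Big\}$$

*has volume at most $\Lambda^d/d!$.*

**Proof.** After rescaling we can assume that $\|\mathbf{w}_j\|_I=1$ for all $j$. The volume is then $|\det(\mathbf{w}_1,\ldots,\mathbf{w}_d)|\,\Lambda^d/d!$.

The absolute value of the determinant is convex in each column. So, its maximum over columns in $\{\mathbf{w}\geq\mathbf{0}:\|\mathbf{w}\|_I\leq 1\}$ is attained when all columns are vertices of this polytope. These vertices are 0–1 vectors with at most one 1 in $I$ and at most one 1 outside $I$. A matrix with such columns is totally unimodular, so the maximum is at most 1. □

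## 3 From a surrogate constraint to concavity cuts

**Theorem 1** *Let $\gamma>f(\mathbf{0})$, let $q$ be the number of infinite $\gamma$-extensions of the cone $\mathbb{R}^n_+$, and assume that $S(\mathbf{u})\leq\gamma$ for some $\mathbf{u}\geq\mathbf{0}$. Then $\mathbb{R}^n_+$ can be partitioned into at most $\binom{n}{q}$ cones with vertex $\mathbf{0}$, each of which is fathomed by its $\gamma$-concavity cut.*

**Proof.** Let $\mathbf{a}=\mathbf{A}^T\mathbf{u}$ and $\beta=\mathbf{u}^T\mathbf{b}\geq 0$, and let $K$ be the set of the $n-q$ axes with finite extension. For $j\in K$ we have $a_j>0$, since otherwise the whole $j$-th axis would be feasible in (2). Let

$$c_j=\begin{cases}a_j & j\in K\\ \min\{a_j,0\} & j\notin K\end{cases}\qquad\qquad X=\{\mathbf{x}\geq\mathbf{0}\ :\ \mathbf{c}^T\mathbf{x}\leq\beta\}.$$

We claim that

$$P\subseteq X\subseteq L_\gamma. \tag{3}$$

The first inclusion follows from $\mathbf{c}\leq\mathbf{a}$. For the second one, take $\mathbf{x}\in X$ and obtain $\mathbf{x}'$ by setting to zero the components $j\notin K$ with $a_j>0$. Then $\mathbf{a}^T\mathbf{x}'=\mathbf{c}^T\mathbf{x}\leq\beta$, so that $\mathbf{x}'\in L_\gamma$. Since the axes outside $K$ are recession directions, also $\mathbf{x}\in L_\gamma$.

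Let us say that a cone in $\mathbb{R}^n_+$ with vertex $\mathbf{0}$ has type $(h,l)$ if $\mathbf{c}^T\mathbf{w}_j$ is positive for $h$ generators and negative for $l$ generators. If $h,l\geq 1$, choose $i,j$ with $\mathbf{c}^T\mathbf{w}_i>0>\mathbf{c}^T\mathbf{w}_j$ and let

$$\mathbf{w}=(\mathbf{c}^T\mathbf{w}_i)\,\mathbf{w}_j-(\mathbf{c}^T\mathbf{w}_j)\,\mathbf{w}_i .$$

This is a positive combination of the two generators, and $\mathbf{c}^T\mathbf{w}=0$. Replacing either $\mathbf{w}_i$ or $\mathbf{w}_j$ by $\mathbf{w}$ splits the cone into two cones, of types $(h-1,l)$ and $(h,l-1)$. By induction and Pascal's rule, a cone of type $(h,l)$ is partitioned into $\binom{h+l}{h}$ cones, each of type $(0,\cdot)$ or $(\cdot,0)$. The orthant has type $(n-q,l)$ with $l\leq q$, so we end up with

$$\binom{n-q+l}{n-q}\leq\binom{n}{q}$$

cones.

It remains to check that these cones are fathomed. By (3), $s_j=\infty$ whenever $\mathbf{c}^T\mathbf{w}_j\leq 0$. Thus, for a cone of type $(0,\cdot)$, the region of the concavity cut is the whole cone. In a cone of type $(\cdot,0)$, each feasible point $\sum_j y_j\mathbf{w}_j$ satisfies

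$$\sum_{j\,:\,\mathbf{c}^T\mathbf{w}_j>0}y_j\,\mathbf{c}^T\mathbf{w}_j\leq\beta .$$

If $\beta=0$, all the $y_j$'s in this sum vanish, and $\sum_j y_j/s_j=0$. If $\beta>0$, then (3) gives $s_j\geq\beta/\mathbf{c}^T\mathbf{w}_j$ for the indices in the sum, and $\sum_j y_j/s_j\leq 1$. □

Notice that the subproblem over a cone in $\mathbb{R}^n_+$ with vertex in $P$ has again the form (1). Therefore, $T$ such cones which pass the surrogate test can be replaced by at most $\binom{n}{\lfloor n/2\rfloor}T$ cones fathomed by concavity cuts.

The proof also widens the equivalence in [8]. If $\mathbf{c}$ has a negative component, then $\{\mathbf{d}\geq\mathbf{0}:\mathbf{c}^T\mathbf{d}\leq 0\}$ has nonempty interior and consists of recession directions. Hence, a single concavity cut is enough whenever the recession cone of $L_\gamma$ has empty interior. The same condition appears for intersection cuts in [5].

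This covers every convex polynomial $f$ of degree at least two. Indeed, for a recession direction $\mathbf{d}$, the convex polynomial $\lambda\mapsto f(\lambda\mathbf{d})$ is bounded above for $\lambda\geq 0$, so it is affine. Then the highest degree part of $f$ vanishes at $\mathbf{d}$, which cannot happen over an open set.

## 4 Lower bounds on the number of cuts

For $q=0$ and $q=n$ Theorem 1 gives one cut and cannot be improved. So, let $1\leq q\leq n-1$ and $p=n-q$, and define

$$\alpha(\mathbf{x})=\sum_{j=1}^{p}x_j,\qquad \tau(\mathbf{x})=\sum_{j=p+1}^{n}x_j,\qquad \sigma(\mathbf{x})=\alpha(\mathbf{x})-\tau(\mathbf{x}).$$

Given $M>0$, consider the problem

$$\begin{aligned} \max \quad & \max\{0;\ \sigma(\mathbf{x})-1;\ -x_1;\ \ldots;\ -x_n\} \\ & \sigma(\mathbf{x})\leq 1 \\ & \tau(\mathbf{x})\leq M \\ & \mathbf{x}\geq\mathbf{0} \end{aligned} \tag{4}$$

The terms $-x_j$ only matter outside the orthant. Apart from them, for $n=2$ and $M=1$ this is the example in [8].

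The optimal value is 0, and $\mathbf{u}=(1,0)$ gives $S(\mathbf{u})=0$, so the surrogate bound is exact. For every $\gamma>0$ we have

$$L_\gamma=\{\mathbf{x}\ :\ \mathbf{x}\geq-\gamma\mathbf{e},\ \sigma(\mathbf{x})\leq 1+\gamma\},$$

and exactly $q$ extensions along the axes are infinite. We first deal with conical partitions.

**Theorem 2** *Let $\gamma>0$. Assume that the feasible region of (4) is covered by $N$ cones in $\mathbb{R}^n_+$ with vertex $\mathbf{0}$, each of which is fathomed by its $\gamma$-concavity cut. Then*

$$N\geq\binom{n}{q}\left(\frac{M}{M+1+\gamma}\right)^n .$$

**Proof.** Since $P$ contains all points of $\mathbb{R}^n_+$ close to the origin, the cones cover $\mathbb{R}^n_+$. In particular, they cover

$$Z=\{\mathbf{x}\geq\mathbf{0}\ :\ \alpha(\mathbf{x})\leq M,\ \tau(\mathbf{x})\leq M\},$$

whose volume is $M^n/(p!\,q!)$.

Let $C$ be one of the cones. Its generators are nonnegative, so that $1/s_j=\sigma(\mathbf{w}_j)^+/(1+\gamma)$. Given $\mathbf{x}=\sum_j y_j\mathbf{w}_j\in C\cap Z$, let

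$$U=\sum_j y_j\,\sigma(\mathbf{w}_j)^+,\qquad V=\sum_j y_j\,\sigma(\mathbf{w}_j)^- .$$

By scaling down the $y_j$'s which contribute to the larger of these sums, we obtain a point $\mathbf{x}'\in C$ for which both sums equal $\min\{U,V\}$. We have $\sigma(\mathbf{x}')=0$ and $\tau(\mathbf{x}')\leq M$, so $\mathbf{x}'\in P$. As $C$ is fathomed, it follows that $\min\{U,V\}\leq 1+\gamma$.

Now let $I=\{1,\ldots,p\}$. For $\mathbf{w}\geq\mathbf{0}$ we have $\|\mathbf{w}\|_I=\tau(\mathbf{w})+\sigma(\mathbf{w})^+=\alpha(\mathbf{w})+\sigma(\mathbf{w})^-$. Thus,

$$\sum_j y_j\|\mathbf{w}_j\|_I=\tau(\mathbf{x})+U=\alpha(\mathbf{x})+V\leq M+\min\{U,V\}\leq M+1+\gamma .$$

By Lemma 1, the volume of $C\cap Z$ is at most $(M+1+\gamma)^n/n!$, and the result follows. □

Equivalently, a bound $\gamma$ proved with $N$ cones must satisfy

$$\gamma\geq M\left[\left(\frac{1}{N}\binom{n}{q}\right)^{1/n}-1\right]-1 .$$

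So, $\binom{n}{q}$ cones prove every positive bound, while with one cone less the best provable bound tends to infinity with $M$.

We might hope to do better by moving the vertex, by using cones which leave the orthant, or by letting different cuts remove different parts of a cone. Cutting plane algorithms do all of this. The next theorem shows that the worst case is unchanged.

**Theorem 3** *Let $\gamma>0$. Every $\gamma$-certificate for (4) made up of concavity cuts, over arbitrary cones, contains at least*

$$\binom{n}{q}\left(1-\frac{n}{M}-2n^2\gamma\right)$$

*cuts. In particular, if $n/M+2n^2\gamma<1/\binom{n}{q}$, the smallest such certificate has exactly $\binom{n}{q}$ cuts.*

**Proof.** We can assume that $n/M+2n^2\gamma<1$. Let

$$D=1+(p+1)\gamma,\qquad \delta=D-q\gamma>0 .$$

Consider the linear map $\Phi(\mathbf{x},t)=(\mathbf{x}+\gamma t\,\mathbf{e},\ \delta t)$ of $\mathbb{R}^{n+1}$, whose determinant is $\delta$, and the set

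$$G=\{(\mathbf{z},z_0)\in\mathbb{R}^{n+1}_+\ :\ \sigma(\mathbf{z})\leq z_0\}.$$

If $\mathbf{x}\in L_\gamma$, then $\mathbf{x}+\gamma\mathbf{e}\geq\mathbf{0}$ and $\sigma(\mathbf{x}+\gamma\mathbf{e})\leq 1+\gamma+(p-q)\gamma=\delta$, so that $\Phi(\mathbf{x},1)\in G$. If $\mathbf{d}$ is a recession direction of $L_\gamma$, then $\mathbf{d}\geq\mathbf{0}$ and $\sigma(\mathbf{d})\leq 0$, so that $\Phi(\mathbf{d},0)\in G$.

To the region $R$ of a concavity cut we associate the following $n+1$ nonzero vectors of $G$:

$$\Phi(\mathbf{x}_0,1),\qquad \Phi(\mathbf{x}_0+s_j\mathbf{w}_j,1)\ \ \text{for } s_j<\infty,\qquad \Phi(\mathbf{w}_j,0)\ \ \text{for } s_j=\infty .$$

The set $\hat R$ of their nonnegative combinations contains $\Phi(t\mathbf{x},t)$ for all $\mathbf{x}\in R$ and $t>0$. For $I=\{1,\ldots,p\}$, the function $\|\cdot\|_I$ coincides over $G$ with the linear function $\tau(\mathbf{z})+z_0$. Then, Lemma 1 gives

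$$\mathrm{vol}\,\{(\mathbf{z},z_0)\in\hat R\ :\ \tau(\mathbf{z})+z_0\leq D\}\leq\frac{D^{n+1}}{(n+1)!}. \tag{5}$$

Next, let

$$Y=\{(\mathbf{x},t)\ :\ t>0,\ \mathbf{x}/t\in P,\ \tau(\mathbf{x})+t\leq 1\}.$$

If $(\mathbf{z},z_0)=\Phi(\mathbf{x},t)$ with $(\mathbf{x},t)\in Y$, then $\tau(\mathbf{z})+z_0=\tau(\mathbf{x})+Dt\leq D$. Since the regions cover $P$, the sets in (5) cover $\Phi(Y)$.

The substitution of $t$ by $r=\tau(\mathbf{x})+t$ preserves volumes and turns $Y$ into

$$\Big\{(\mathbf{x},r)\ :\ 0<r\leq 1,\ \mathbf{x}\geq\mathbf{0},\ \alpha(\mathbf{x})\leq r,\ \tau(\mathbf{x})\leq\frac{M}{M+1}\,r\Big\}.$$

Integrating over $r$, we get

$$\mathrm{vol}\,\Phi(Y)=\frac{\delta}{(n+1)\,p!\,q!}\left(\frac{M}{M+1}\right)^q .$$

Consequently, the number of cuts is at least

$$\binom{n}{q}\left(\frac{M}{M+1}\right)^q\frac{\delta}{D^{n+1}}\ \geq\ \binom{n}{q}\Big(1-\frac{n}{M}\Big)(1-q\gamma)\big(1-(n+1)(p+1)\gamma\big).$$

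Since $q+(n+1)(p+1)=np+2n+1\leq 2n^2$, the last three factors are positive and their product is at least $1-n/M-2n^2\gamma$.

Under the additional assumption in the statement, the lower bound exceeds $\binom{n}{q}-1$, and Theorem 1 provides a certificate with at most $\binom{n}{q}$ cuts. □

The requirement that $\gamma$ be small is a matter of scale: multiplying the objective by a large constant, we obtain the same conclusion for any prescribed $\gamma>0$.

### The case of negative edge extensions

The concavity cut sets $\pi_j=0$ when $s_j=\infty$. Glover [6] observed that these coefficients can often be made negative, leaving the other ones unchanged (see also [2, 5]). For (4) this gives the cut $\sigma(\mathbf{x})\geq 1+\gamma$, which fathoms the orthant at once. The question is then whether this strengthening always accounts for most of the advantage of the surrogate dual. In what follows we prove that it does not.

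Let us call a cut *anchored* if it is valid and $\pi_j=1/s_j$ for all $j$ with $s_j<\infty$. The remaining coefficients may be chosen in any way. Both concavity cuts and Glover's cuts are anchored.

Let $n=4k$ and $p=q=2k$. We split $\alpha=\alpha_1+\alpha_2$, where $\alpha_1$ and $\alpha_2$ are the sums of the components in

$$I_1=\{1,\ldots,k\},\qquad I_2=\{k+1,\ldots,2k\}.$$

We keep the feasible region of (4) and change the objective:

$$\begin{aligned} \max \quad & \max\{0;\ \sigma(\mathbf{x})-2;\ 2\sigma(\mathbf{x})-\alpha_2(\mathbf{x})-2\} \\ & \sigma(\mathbf{x})\leq 1 \\ & \tau(\mathbf{x})\leq M \\ & \mathbf{x}\geq\mathbf{0} \end{aligned} \tag{6}$$

Again the optimal value is 0, and $S(\mathbf{u})=0$ for $\mathbf{u}=(1,0)$. For $\gamma>0$, setting $\Gamma=2+\gamma$, we have

$$L_\gamma=\{\mathbf{x}\ :\ 2\sigma(\mathbf{x})-\alpha_2(\mathbf{x})\leq\Gamma,\ \sigma(\mathbf{x})\leq\Gamma\}.$$

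The idea is the following. A cone with no generator concentrated on $I_2$ is small by Lemma 1. If there is such a generator, its extension is long, and this limits the negative coefficients of an anchored cut. The region of the cut then cannot reach far along the generators concentrated on $I_1$, and it is small as well.

**Lemma 2** *Consider an anchored cut for (6) over a cone contained in $\mathbb{R}^n_+$, and assume that $\xi=\mathbf{e}^T\mathbf{x}_0\leq\Gamma$. Then there exists $I\in\{I_1,I_2\}$ such that every point $\mathbf{x}=\mathbf{x}_0+\sum_j y_j\mathbf{w}_j$ of the region of the cut with $\sigma(\mathbf{x})\leq 0$ satisfies*

$$\sum_j y_j\|\mathbf{w}_j\|_I\leq\max\{\alpha_1(\mathbf{x}),\alpha_2(\mathbf{x})\}+\tau(\mathbf{x})-3\sigma(\mathbf{x})+2\Gamma+\xi .$$

**Proof.** Since the cone lies in the orthant, $\mathbf{x}_0$ and all the generators are nonnegative. If $\alpha_2(\mathbf{w}_j)\leq\alpha_1(\mathbf{w}_j)+\tau(\mathbf{w}_j)$ for all $j$, we take $I=I_2$. The left-hand side is then $\alpha_1(\mathbf{x}-\mathbf{x}_0)+\tau(\mathbf{x}-\mathbf{x}_0)$, and we are done.

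So, assume that some generator $\mathbf{v}$ has $\alpha_2(\mathbf{v})>\alpha_1(\mathbf{v})+\tau(\mathbf{v})$. This implies

$$0<\sigma(\mathbf{v})\leq 2\alpha_2(\mathbf{v}). \tag{7}$$

We will prove the result with $I=I_1$. Let

$$g_1=\Gamma-2\sigma(\mathbf{x}_0)+\alpha_2(\mathbf{x}_0),\qquad g_2=\Gamma-\sigma(\mathbf{x}_0),\qquad \theta=g_1/g_2 .$$

Both $g_1$ and $g_2$ are positive, because $f(\mathbf{x}_0)<\gamma$. Moreover,

$$3g_2-2g_1=\Gamma+\alpha_1(\mathbf{x}_0)-\alpha_2(\mathbf{x}_0)-\tau(\mathbf{x}_0)\geq\Gamma-\xi\geq 0,$$

so that $\theta\leq 3/2$.

Let $\lambda_j=g_1\pi_j$, so that $\sum_j\lambda_jy_j\leq g_1$ over the region of the cut. If $\sigma(\mathbf{w}_j)>0$, then $s_j$ is finite and, the cut being anchored,

$$\lambda_j=g_1/s_j=\max\{2\sigma(\mathbf{w}_j)-\alpha_2(\mathbf{w}_j),\ \theta\sigma(\mathbf{w}_j)\}. \tag{8}$$

Let

$$r=\min\{\lambda_j/\sigma(\mathbf{w}_j)\ :\ \sigma(\mathbf{w}_j)>0\},$$

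and let $i$ be an index attaining the minimum. By (8) we have $r\geq\theta>0$. By (7) and (8), applied to $\mathbf{v}$, we have $r\leq 3/2$.

We claim that

$$\big(\sigma(\mathbf{w}_j)-2\alpha_2(\mathbf{w}_j)\big)^+\leq 2\big(\lambda_j-r\sigma(\mathbf{w}_j)\big)\qquad\forall\, j. \tag{9}$$

If $\sigma(\mathbf{w}_j)>0$, the right-hand side is nonnegative by the definition of $r$. By (8) and $r\leq 3/2$, it is also at least $\sigma(\mathbf{w}_j)-2\alpha_2(\mathbf{w}_j)$.

If $\sigma(\mathbf{w}_j)\leq 0$, the left-hand side is zero. Assume, by contradiction, that $\lambda_j<r\sigma(\mathbf{w}_j)$. Then $\lambda_j<0<\lambda_i$, and the half-line from $\mathbf{x}_0$ with direction $\mathbf{d}=\lambda_i\mathbf{w}_j-\lambda_j\mathbf{w}_i$ lies in the region of the cut. But

$$\sigma(\mathbf{d})=\sigma(\mathbf{w}_i)\big(r\sigma(\mathbf{w}_j)-\lambda_j\big)>0,$$

so this half-line leaves $L_\gamma$, against the validity of the cut. This proves (9).

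For $\mathbf{w}\geq\mathbf{0}$ it holds that $\|\mathbf{w}\|_{I_1}=\alpha_2(\mathbf{w})+\tau(\mathbf{w})+(\sigma(\mathbf{w})-2\alpha_2(\mathbf{w}))^+$. Hence, by (9),

$$\begin{aligned}\sum_j y_j\|\mathbf{w}_j\|_{I_1}&\leq\alpha_2(\mathbf{x}-\mathbf{x}_0)+\tau(\mathbf{x}-\mathbf{x}_0)+2g_1-2r\sigma(\mathbf{x}-\mathbf{x}_0)\\ &=\alpha_2(\mathbf{x})+\tau(\mathbf{x})-2r\sigma(\mathbf{x})+2\Gamma+E,\end{aligned}$$

where

$$E=\alpha_2(\mathbf{x}_0)-\tau(\mathbf{x}_0)-(4-2r)\sigma(\mathbf{x}_0).$$

As $\sigma(\mathbf{x})\leq 0$ and $r\leq 3/2$, we have $-2r\sigma(\mathbf{x})\leq-3\sigma(\mathbf{x})$. It only remains to show that $E\leq\xi$.

If $\sigma(\mathbf{x}_0)\geq 0$, then $E\leq\alpha_2(\mathbf{x}_0)\leq\xi$. If $\sigma(\mathbf{x}_0)<0$, then $g_1>g_2$, so that $r\geq\theta>1$. Since $-\sigma(\mathbf{x}_0)\leq\tau(\mathbf{x}_0)$, we get $E\leq\alpha_2(\mathbf{x}_0)+\tau(\mathbf{x}_0)\leq\xi$. □

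Now we can prove the following theorem.

**Theorem 4** *Let $\gamma>0$ and $\Gamma=2+\gamma$. Every $\gamma$-certificate for (6) made up of anchored cuts, over cones contained in $\mathbb{R}^n_+$, contains at least*

$$\frac{1}{15000\,n}\left(\frac{4M}{\max\{3M+6\Gamma,\ 4M-2\Gamma\}}\right)^n \tag{10}$$

*cuts. If all the cones have vertex $\mathbf{0}$, it contains at least*

$$\frac{1}{15000\,n}\left(\frac{4M}{3M+4\Gamma}\right)^n \tag{11}$$

*cuts.*

**Proof.** Let $Z$ be the set of the points $\mathbf{x}\geq\mathbf{0}$ such that

$$\Big(1-\frac{2}{n}\Big)\frac{M}{2}\leq\alpha_h(\mathbf{x})\leq\Big(1-\frac{1}{n}\Big)\frac{M}{2}\quad (h=1,2),\qquad \Big(1-\frac{1}{n}\Big)M\leq\tau(\mathbf{x})\leq M .$$

Over $Z$ we have $-2M/n\leq\sigma(\mathbf{x})\leq 0$, so that $Z\subseteq P$. The volume of $Z$ is

$$\frac{M^n}{4^k\,k!\,k!\,(2k)!}\left[\Big(1-\frac1n\Big)^k-\Big(1-\frac2n\Big)^k\right]^2\left[1-\Big(1-\frac1n\Big)^{2k}\right].$$

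The expression in the first square brackets is at least $\frac{k}{n}(1-\frac2n)^{k-1}\geq 1/8$. The one in the second is at least $1-\exp(-1/2)\geq 1/3$. From $\binom{2m}{m}\geq 4^m/(2\sqrt m)$ we also get

$$\frac{n!}{k!\,k!\,(2k)!}=\binom{4k}{2k}\binom{2k}{k}\geq\frac{64^k}{\sqrt2\,n}.$$

Therefore,

$$n!\,\mathrm{vol}\,Z\geq\frac{(2M)^n}{192\sqrt2\,n}\geq\frac{(2M)^n}{272\,n}. \tag{12}$$

Let $R$ be the region of one of the cuts, and let $\xi=\mathbf{e}^T\mathbf{x}_0$. If $\xi\leq\Gamma$, then by Lemma 2 all points of $R\cap Z$ satisfy

$$\sum_j y_j\|\mathbf{w}_j\|_I\leq\frac{3M}{2}+\frac{6M}{n}+2\Gamma+\xi\leq\Big(1+\frac4n\Big)\Big(\frac{3M}{2}+2\Gamma+\xi\Big).$$

Since $(1+4/n)^n\leq\exp(4)<55$, Lemma 1 gives

$$n!\,\mathrm{vol}(R\cap Z)\leq 55\Big(\frac{3M}{2}+2\Gamma+\xi\Big)^n. \tag{13}$$

The regions cover $Z$, and $272\cdot 55<15000$. Thus, (11) follows from (12) and from (13) with $\xi=0$.

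If $\xi>\Gamma$, we use the fact that the generators are nonnegative. It implies that

$$R\cap Z\subseteq\{\mathbf{x}\ :\ \mathbf{x}\geq\mathbf{x}_0,\ \mathbf{e}^T\mathbf{x}\leq 2M\},$$

and this set is either empty or of volume at most $(2M-\Gamma)^n/n!$. Together with (13), this shows that for every region

$$n!\,\mathrm{vol}(R\cap Z)\leq 55\,\Big(\max\Big\{\frac{3M}{2}+3\Gamma,\ 2M-\Gamma\Big\}\Big)^n ,$$

and (10) follows from (12). □

Large data are not needed here. For $M=24$ and $\gamma=1$, the base of the exponential in (10) is $16/15$. The base in (11) is larger than 1 as soon as $\Gamma<M/4$, and it tends to $4/3$ as $M/\Gamma\to\infty$.

The example also shows where the advantage of the surrogate dual comes from. Over the orthant, the extensions have length $\Gamma/2$ along the axes in $I_1$ and length $\Gamma$ along those in $I_2$. The cut $\sigma(\mathbf{x})\geq\Gamma/2$, which is parallel to the surrogate constraint, is valid and fathoms the orthant. It fails to be anchored only because it stops halfway along the axes in $I_2$. Thus, the freedom to shorten some finite extensions, in exchange for more negative coefficients along the infinite ones, can save exponentially many cuts.

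## Conclusions

We have shown that, when $q$ of the $n$ extensions along the axes are infinite, replacing a surrogate constraint takes exactly $\binom{n}{q}$ concavity cuts over simplicial cones in the worst case. This number ranges from 1, when all extensions are finite, to the order of $2^n/\sqrt n$, when half of them are.

For cones lying in the nonnegative orthant, the worst case remains exponential when negative edge extensions are allowed. For these stronger cuts we have not determined the exact growth rate: with all vertices at the origin, Theorems 1 and 4 place the base of the exponential between $4/3$ and $2$. We also leave open whether an exponential lower bound holds for them when the cones may leave the orthant.

## References

[1] Basu, A., Conforti, M., Di Summa, M., Jiang, H., Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II, arXiv:2011.05474 (2020)

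[2] Bienstock, D., Chen, C., Muñoz, G., Outer-product-free sets for polynomial optimization and oracle-based cuts, arXiv:1610.04604 (2016)

[3] Bricker, D.L., Bounding a class of nonconvex linearly-constrained resource allocation problems via the surrogate dual, *Mathematical Programming*, 18, 68–83 (1980)

[4] Dey, S.S., Dubey, Y., Molinaro, M., Lower bounds on the size of general branch-and-bound trees, arXiv:2103.09807 (2021)

[5] Dey, S.S., Wolsey, L.A., Constrained infinite group relaxations of MIPs, *SIAM Journal on Optimization*, 20, 2890–2912 (2010)

[6] Glover, F., Polyhedral convexity cuts and negative edge extensions, *Zeitschrift für Operations Research*, 18, 181–186 (1974)

[7] Horst, R., Tuy, H., *Global Optimization: Deterministic Approaches*, 2nd edn., Springer (1993)

[8] Locatelli, M., Schoen, F., On the relation between concavity cuts and the surrogate dual for convex maximization problems, *Journal of Global Optimization*, 52, 411–421 (2012)

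[9] Rockafellar, R.T., *Convex Analysis*, Princeton University Press (1970)

[10] Schinzel, A., An inequality for determinants with real entries, *Colloquium Mathematicum*, 38, 319–321 (1978)

[11] Seacrest, T., Su, F.E., A lower bound technique for triangulations of simplotopes, arXiv:0910.1134 (2009)

[12] Towle, E., Luedtke, J., Intersection disjunctions for reverse convex sets, arXiv:1901.02112 (2019)

[13] Tuy, H., Concave programming under linear constraints, *Sov. Math.*, 5, 1437–1440 (1964)
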